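# Delay-Tolerant Online Convex Optimization: A Short Proof of the Unified and Adaptive Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the regret bounds of Joulani, György, and Szepesvári (2016) for online convex optimization under delayed feedback. It covers their Follow-the-Regularized-Leader (FTRL) and Mirror-Descent algorithms with constraints, implicit updates, adaptive regularizers and time-varying norms, and it keeps their constants. One chain of inequalities controls both the regret and the movement of both algorithms, so no separate regret theorems or drift bounds are needed. Their bound for delay-adaptive learning rates then follows from a single integral. The integral also shows that the additive term in that bound vanishes once the accumulated gradients are large enough.

## 1 Introduction

An online learner often has to act before the outcomes of its earlier actions are known. The simplest response is to run an ordinary online algorithm on the losses in the order in which they arrive. Joulani, György, and Szepesvári (2016), henceforth JGS, analyzed this scheme for two broad families of online convex optimization (OCO) algorithms.

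The central result of JGS is their Theorem 4, a delayed-feedback regret bound for both families. It rests on a regret identity (their Theorem 1) and leads to an ADAGRAD-style guarantee (their Theorem 5). We prove all three without invoking any earlier result on online learning. Our proof follows one quantity: how suboptimal the current prediction is for the next update's objective. This gap pays for the regret of the step, and it also bounds the length of the step.

Section 2 fixes the setting, and Section 3 compares our proof with earlier ones. Sections 4, 5 and 6 prove the identity, the general bound and the adaptive bound, respectively. Section 7 concludes.

### 1.1 Notation and definitions

Throughout, $\mathcal X$ is a non-empty closed convex subset of a real Hilbert space. We write $c_{i:j}=c_i+\dots+c_j$, with empty sums equal to zero. The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$. The Bregman divergence of a differentiable function $r$ is $\mathcal B_r(y,x)=r(y)-r(x)-\langle\nabla r(x),y-x\rangle$.

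For $F:\mathcal X\to\mathbb R$, we write $g\in\partial F(x)$ if $F(y)\ge F(x)+\langle g,y-x\rangle$ for all $y\in\mathcal X$, and $F'(x)$ stands for such a sub-gradient. As in JGS, the minimizers and sub-gradients named in a statement are assumed to exist, the latter with finite dual norms.

The function $F$ is $\mu$-strongly convex with respect to (w.r.t.) $\|\cdot\|$ if, for all $x,y\in\mathcal X$ and $t\in(0,1)$,
$$F(x+t(y-x))\le(1-t)F(x)+tF(y)-\tfrac\mu2t(1-t)\|y-x\|^2 .$$
For differentiable $F$ this agrees with the definition of JGS. If $g\in\partial F(x)$, the left side is at least $F(x)+t\langle g,y-x\rangle$. Cancelling $F(x)$, dividing by $t$ and letting $t\downarrow0$ gives
$$F(y)\ge F(x)+\langle g,y-x\rangle+\tfrac\mu2\|y-x\|^2. \tag{1}$$

## 2 Problem setting

The environment fixes convex losses $\ell_1,\dots,\ell_n:\mathcal X\to\mathbb R$ and integer delays $\tau_1,\dots,\tau_n\ge0$. In round $t$ the forecaster predicts $y_t\in\mathcal X$ and pays $\ell_t(y_t)$. The function $\ell_t$ is revealed at the end of round $t+\tau_t$. The regret against $u\in\mathcal X$ is
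$$R_n(u)=\sum_{t=1}^n\big(\ell_t(y_t)-\ell_t(u)\big).$$
Feedback still outstanding after the last prediction cannot affect the regret, so we deliver it at the end of round $n$.

## 3 Contributions and related work

We simplify the analysis of JGS in two places.

**1- One argument for the general bound.** JGS combine four estimates. Two are non-delayed regret theorems, taken from McMahan (2017, in its 2014 preprint form) and from Duchi, Hazan, and Singer (2011). The other two are drift bounds, proved separately for the two algorithms, one through a further perturbation lemma. We show that both algorithms satisfy the same comparison between consecutive objectives (Lemma 1). All four estimates then come from one line, (6).

**2- One integral for the adaptive bound.** JGS regroup the regret into sums involving future gradients. They compare these with observable sums by a counting lemma and then apply an imported summation lemma. We use only the observable sums and evaluate one integral. The resulting bound is never weaker than theirs, and it has no additive term beyond an explicit threshold.

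Two details of the printed Mirror-Descent bound need correcting: the initial regularizer must be charged, and one sub-gradient must be the one that the proof of JGS actually uses. Appendix A shows that the bound is false without either correction.

The ingredients of Section 5 are classical, and our contribution there is to arrange them so that the work is done once. The closest earlier analysis is McMahan's (2017) treatment of the non-delayed problem. Our telescoping sum is a form of his Strong FTRL Lemma, and his stability lemma gives both consequences of (6) for FTRL. He reaches Mirror Descent through an exact equivalence with FTRL. The inequality in Lemma 1 lets us do without that equivalence.

Deriving such one-step bounds directly from strong convexity is standard; see Orabona (2019) and Lemma 2 of JGS. The Mirror-Descent case of our Lemma 1 is the three-point inequality of Chen and Teboulle (1993), which we reprove. Campolongo and Orabona (2020) use the same one-step gap for implicit Mirror Descent. Joulani, György, and Szepesvári (2017) give another joint analysis of the two families without delays.

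Several later papers analyze delays by other routes. Flaspohler et al. (2021) reduce delay to optimism, and Hsieh et al. (2022) study delayed Dual Averaging. Ryabchenko, Attias, and Roy (2026) extend the regret-plus-drift decomposition to gradient and bandit feedback. These works obtain guarantees that JGS do not. However, they use linearized losses and scalar learning rates, so they do not give the general statement proved here.

In Section 6, comparing a sum with an integral is the usual device for adaptive learning rates (Auer, Cesa-Bianchi, and Gentile 2002; Orabona 2019). Covering unobserved terms by a worst-case offset appears in McMahan and Streeter (2014) and in Hsieh et al. (2022). Our observation is that the offset only has to cover half of the worst case, because a shift of the integrand absorbs the rest.

## 4 Single-instance reduction

The scheme SOLID of JGS runs one copy of a deterministic non-delayed algorithm BASE. It passes each loss to BASE on arrival and always plays the latest prediction of BASE.

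We index everything by order of arrival. Let $f_s$ be the $s$-th loss passed to BASE, and let $x_s$ be the prediction of BASE just before it receives $f_s$. In the round to which $f_s$ belongs, SOLID played $x_{a_s}$, where $a_s-1$ is the number of losses delivered before that round. Thus $1\le a_s\le s$. In the notation of JGS, our $f_s$, $x_s$ and $a_s$ are $\tilde f_s$, $\tilde x_s$ and $s-\tilde\tau_s$.

Each loss arrives exactly once, so $R_n(u)=\sum_s\big(f_s(x_{a_s})-f_s(u)\big)$. Equivalently,
$$R_n(u)=\sum_{s=1}^n\big(f_s(x_s)-f_s(u)\big)+\sum_{s=1}^n\sum_{j=a_s}^{s-1}\big(f_s(x_j)-f_s(x_{j+1})\big). \tag{2}$$
The inner sum equals the prediction drift $f_s(x_{a_s})-f_s(x_s)$, so (2) is Theorem 1 of JGS.

## 5 Regret and stability of OCO algorithms

Both algorithms use regularizers $r_0,\dots,r_n$, which may be chosen adaptively, and start from a minimizer $x_1$ of $r_0$ on $\mathcal X$. For $s\ge1$, the point $x_{s+1}$ minimizes over $\mathcal X$ the objective
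$$f_{1:s}+r_{0:s}\quad\text{(FTRL-PROX)},\qquad f_s+\mathcal B_{r_{0:s}}(\cdot,x_s)\quad\text{(ADA-MD)}. \tag{3}$$

**Assumption 1.** *The regularizers are convex and non-negative. For each $s=1,\dots,n$ there is a norm $\|\cdot\|_{(s)}$ such that the following holds.*

*(i) For* FTRL-PROX*, $x_s$ minimizes $r_s$ on $\mathcal X$, and $f_{1:s}+r_{0:s}$ is 1-strongly convex w.r.t. $\|\cdot\|_{(s)}$.*

*(ii) For* ADA-MD*, the regularizers are differentiable, and $r_{0:s}$ is 1-strongly convex w.r.t. $\|\cdot\|_{(s)}$.*

We denote the cost of the $s$-th regularizer by $c_s$. For FTRL-PROX, $c_s=r_s$. For ADA-MD, $c_0=\mathcal B_{r_0}(\cdot,x_1)$ and $c_s=\mathcal B_{r_s}(\cdot,x_s)$ for $s\ge1$.

**Theorem 1** (Theorem 4 of JGS)**.** *Under Assumption 1,* SOLID *with either algorithm satisfies, for every $u\in\mathcal X$ and every choice of sub-gradients,*
$$R_n(u)\le c_{0:n}(u)+\frac12\sum_{s=1}^n\|f_s'(x_s)\|_{(s),*}^2+\sum_{s=1}^n\sum_{j=a_s}^{s-1}\|f_s'(x_j)\|_{(j),*}\,\|f_j'(x_j)\|_{(j),*}. \tag{4}$$
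*For* ADA-MD*, the vector $f_j'(x_j)$ in the last factor may be replaced by any $h_j\in\partial f_j(x_{j+1})$ that satisfies the first-order optimality condition of the update, that is, such that $x_{j+1}$ minimizes $\langle h_j,\cdot\rangle+\mathcal B_{r_{0:j}}(\cdot,x_j)$ on $\mathcal X$.*

For $s\ge1$, let $Q_s$ be the objective in (3) minus its minimum over $\mathcal X$. Then $Q_s$ is non-negative, vanishes at $x_{s+1}$, and is 1-strongly convex w.r.t. $\|\cdot\|_{(s)}$. Set $Q_0=c_0$. Let $P_s$ be the same objective with the newest loss removed, shifted to vanish at $x_s$:
$$P_s(x)=Q_s(x)-Q_s(x_s)-\big(f_s(x)-f_s(x_s)\big). \tag{5}$$

**Lemma 1.** *For both algorithms, $0\le P_s\le Q_{s-1}+c_s$ on $\mathcal X$ for $s=1,\dots,n$.*

*Proof.* For FTRL-PROX, $P_s$ is $Q_{s-1}+r_s$ minus its value at $x_s$. Both summands are non-negative and minimized at $x_s$, which gives the claim.

For ADA-MD, $P_s=\mathcal B_{r_{0:s}}(\cdot,x_s)=B+c_s\ge0$, where $B=\mathcal B_{r_{0:s-1}}(\cdot,x_s)$. It remains to show that $D=Q_{s-1}-B$ is non-negative. If $s=1$, then $D=0$. Otherwise $D$ is $f_{s-1}$ plus an affine function, so it is convex, and $D(x_s)=0$. For $y\in\mathcal X$ and $z_t=x_s+t(y-x_s)$, convexity and $Q_{s-1}\ge0$ give
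$$D(y)\ge D(z_t)/t\ge-B(z_t)/t,\qquad 0<t<1 .$$
The right side tends to zero as $t\downarrow0$, because $r_{0:s-1}$ is differentiable. □

*Proof of Theorem 1.* Put $d_s=\|x_s-x_{s+1}\|_{(s)}$ and $\gamma_s=\|f_s'(x_s)\|_{(s),*}$. We have $0\in\partial Q_s(x_{s+1})$, and (5) with $P_s\ge0$ shows that $f_s'(x_s)\in\partial Q_s(x_s)$. Applying (1) to $Q_s$ at these two points gives
$$\tfrac12d_s^2\;\le\;Q_s(x_s)\;\le\;\gamma_sd_s-\tfrac12d_s^2\;\le\;\tfrac12\gamma_s^2. \tag{6}$$
Hence $Q_s(x_s)\le\gamma_s^2/2$ and $d_s\le\gamma_s$. These bound the two kinds of terms in (2). By (5) and Lemma 1,
$$f_s(x_s)-f_s(u)=Q_s(x_s)+P_s(u)-Q_s(u)\le\tfrac12\gamma_s^2+c_s(u)+Q_{s-1}(u)-Q_s(u),$$
and by the sub-gradient inequality,
$$f_s(x_j)-f_s(x_{j+1})\le\|f_s'(x_j)\|_{(j),*}\,d_j\le\|f_s'(x_j)\|_{(j),*}\,\gamma_j .$$
Substitute both into (2). The $Q$-terms telescope to $Q_0(u)-Q_n(u)\le c_0(u)$, which proves (4).

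For the last claim, replacing $f_j$ by $\langle h_j,\cdot\rangle$ in the $j$-th ADA-MD update leaves $x_{j+1}$ unchanged. For that update, (6) gives $d_j\le\|h_j\|_{(j),*}$, which we use in place of $d_j\le\gamma_j$. □

A suitable $h_j$ always exists. Indeed, the inequality $D\ge0$ for $s=j+1$ says that $\nabla r_{0:j}(x_j)-\nabla r_{0:j}(x_{j+1})$ belongs to $\partial f_j(x_{j+1})$, and this vector satisfies the optimality condition. For a differentiable loss one can also take $h_j=\nabla f_j(x_{j+1})$.

## 6 Adaptive learning rates for linear losses

Now let $f_s=\langle g_s,\cdot\rangle$. Fix a norm $\|\cdot\|$ and write $\hat g_s=\|g_s\|_*$. Let $G_*=\max_s\hat g_s$ and $\tau_*=\max_s(s-a_s)$; upper bounds on these two numbers work equally well. Define
$$b_s=\hat g_s^2+2\hat g_s\sum_{j=a_s}^{s-1}\hat g_j,\qquad A_s=b_{1:s},\qquad K=(\tau_*^2+\tau_*)G_*^2 .$$
For a parameter $R>0$, the learning rate of JGS is
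$$\eta_s=\frac{\sqrt2R}{\sqrt{A_s+K}},$$
where we assume $A_1+K>0$ so that it is defined. JGS state their bound in terms of a total $\hat G^{\rm fwd}_{1:n}$. This is our $A_n$, since both are the sum of all $\hat g_s^2$ and all $2\hat g_j\hat g_s$ with $a_s\le j<s$.

**Theorem 2** (Theorem 5 of JGS, sharpened)**.** *Suppose that Assumption 1 holds, that $r_{0:s}$ is $(1/\eta_s)$-strongly convex w.r.t. $\|\cdot\|$ for $s=1,\dots,n$, and that $\eta_nc_{0:n}(u)\le2R^2$. Then* SOLID *with either algorithm satisfies*
$$R_n(u)\le2\sqrt2R\sqrt{A_n}+\sqrt{2(\tau_*^2+\tau_*)}\,RG_* .$$
*If $A_n\ge2K$, the second term can be dropped.*

*Proof.* Apply Theorem 1 with $\|\cdot\|_{(s)}=\|\cdot\|/\sqrt{\eta_s}$, whose dual is $\sqrt{\eta_s}\|\cdot\|_*$. Since $\eta_j\le\eta_{a_s}$ for $j\ge a_s$,
$$R_n(u)\le\frac{2R^2}{\eta_n}+\frac12\sum_{s=1}^n\eta_{a_s}b_s=\sqrt2R\left(\sqrt{A_n+K}+\sum_{s=1}^n\frac{A_s-A_{s-1}}{2\sqrt{A_{a_s}+K}}\right). \tag{7}$$
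Every $b_i$ is at most $(2\tau_*+1)G_*^2$, so $A_s-A_{a_s}\le\tau_*(2\tau_*+1)G_*^2\le2K$. Hence $A_{a_s}+K\ge\max\{K,z-K\}$ for all $z\in[A_{s-1},A_s]$, and the last sum in (7) is at most
$$\int_0^{A_n}\frac{dz}{2\sqrt{\max\{K,z-K\}}}=\begin{cases}A_n/(2\sqrt K),&A_n<2K,\\[2pt]\sqrt{A_n-K},&A_n\ge2K.\end{cases}$$
In the first case the integral is at most $\sqrt{A_n}$, so the bracket in (7) is at most $2\sqrt{A_n}+\sqrt K$. In the second case the bracket is at most $\sqrt{A_n+K}+\sqrt{A_n-K}\le2\sqrt{A_n}$, by concavity of the square root. □

JGS use $2\sqrt2R\sqrt{A_n}$ as a benchmark: it is what their analysis gives for an ideal learning rate that knows future gradients. Theorem 2 shows that their implementable rate meets this benchmark as soon as $A_n\ge2K$.

## 7 Conclusion and future work

The delayed-feedback bounds of JGS follow from a comparison of consecutive objectives, the chain (6), and one integral. The proof of (4) uses only Lemma 1 and the strong convexity of the objectives, so it applies to any update rule with these two properties.

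Stopping (6) at its second term also gives a finer form of (4), with each $\gamma_s$ replaced by $\sqrt{2Q_s(x_s)}$. It would be interesting to tune delayed implicit updates by these gaps, which can be much smaller than the gradient terms that bound them.

## A The statement of the ADA-MD bound

The examples below justify the two corrections mentioned in Section 3. They are not used in the proofs.

Take $\mathcal X=\mathbb R$ with every norm equal to $|\cdot|$. Let $r_0(x)=x^2/2$, and let $r_s=0$ and $f_s(x)=|x-1|$ for $s\ge1$. Deliver all feedback at the end of round $n\ge2$, so that $a_s=1$ for all $s$. Both algorithms have $x_1=0$ and $x_s=1$ for $s\ge2$, and $R_n(1)=n$. With $f_s'(0)=-1$ and $f_s'(1)=0$, the right side of (4) is
$$\tfrac12+\tfrac12+(n-1)=n .$$
The ADA-MD variant has the same value, since $h_1=-1$ and $h_j=0$ for $j\ge2$. Thus Theorem 1 holds with equality.

**The initial regularizer.** Theorem 4(ii) of JGS omits $c_0(u)=\mathcal B_{r_0}(u,x_1)$. In the example, this would give $n\le n-\frac12$. Their formula is correct if $r_0$ is absorbed into $r_1$. Theorem 1 covers that reading, since it allows $r_0=0$ with $x_1$ arbitrary.

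The same term is needed in the condition on $R$ in their Theorem 5. Take $n=1$, $\mathcal X=[0,3R]$, $f_1(x)=-x$, $r_0(x)=x^2/(2\sqrt2R)$ and $r_1=0$. The condition without $c_0$ holds, but $R_1(3R)=3R$ exceeds the claimed bound $2\sqrt2R$.

**The sub-gradient at $x_{j+1}$.** JGS write $f_j'(x_{j+1})$ for our $h_j$, and their notation permits any sub-gradient there. In the first example, using $0\in\partial f_1(x_2)$ in place of $h_1=-1$ would give $n\le1$. The optimality condition, which the proof of their Proposition 2 uses, must therefore be part of the statement.
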